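# Learning Incomplete Models of Complex Systems from Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an agent that wants to predict certain features of its observations in a dynamical system of unbounded complexity. Suppose some unknown aggregation of the observations preserves these predictions, never merges a possible history with an impossible one, and yields a system of linear dimension $d$. We show that an agent able to restart the system at histories of its choice can learn the predictions up to a given horizon, with small average error under random actions. The time is polynomial in $d$, the horizon, the numbers of actions and observations, and the inverse error. It does not depend on the complexity of the underlying system. The aggregate system may even have infinite linear dimension: it suffices that the $\alpha$-th powers of its past–future canonical correlations sum to at most $d$, for some $\alpha<2$. The degree of the polynomial is then $O(1/(2-\alpha))$, and this order is optimal. In contrast, learning a complete model of the same aggregate system is as hard as learning parity with noise.

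## 1 Introduction and Preliminaries

A model that answers a few questions about the world ought to be cheaper to build than one that answers all of them. Talvitie, Wolfe, & Singh (2008) studied this hope for questions about features of observations. They searched for the necessary distinctions between observations by comparing predictions at histories of length below $n^2$, where $n$ is the linear dimension of the whole system. The resulting model may be small, but the search is exponential in the very quantity the agent wanted to escape. They named approximate accuracy as a critical next step.

We show that, with restarts and a condition on which histories are possible, an agent content with small average error need not pay for $n$ at all.

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. *Histories* and *tests* are sequences of action–observation pairs. We write $p(t|h)$ for the probability of the observations of $t$ when its actions are taken after $h$. A history is *possible* if $p(h|\emptyset)>0$. The *linear dimension* of a system is the rank of the matrix of predictions $p(t|h)$ (Singh, James, & Rudary 2004).

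### 1.1 Observation Aggregation

We use the terminology of Talvitie, Wolfe, & Singh. The features of interest define a given partition $\hat{\mathcal O}$ of $\mathcal O$. A *set test of interest* is a sequence of actions and cells of $\hat{\mathcal O}$. A refinement $\hat{\mathcal O}'$ of $\hat{\mathcal O}$ *merges* two histories if they have the same actions and their observations lie, step by step, in the same cells of $\hat{\mathcal O}'$. Its *aggregate system* reports only these cells.

**Definition 1.** *A refinement is* accurate *if $p(T|h)=p(T|h')$ for every set test of interest $T$ and all possible histories $h,h'$ that it merges. It* respects support *if it never merges a possible history with an impossible one.*

The second condition is automatic when every observation always has positive probability, however small. The partition into singletons always satisfies both.

### 1.2 Spectral Dimension

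Cut a random string with law $P$ into a prefix $u$ and a suffix $v$. The matrix $P(uv)/\sqrt{P(u)P(v)}$ has singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. These are the canonical correlations between past and future.

**Definition 2.** *The string has* $\alpha$-dimension *at most $d$ if $\sum_j\sigma_j^\alpha\le d$ at every cut. For a system and a horizon $L$, we apply this to the first $L$ action–observation pairs under uniformly random actions.*

The $\alpha$-dimension is at most the linear dimension. It can be far smaller: a bound $\sigma_j=O(j^{-c})$ with any $c>1/2$ gives bounded $\alpha$-dimension for some $\alpha<2$. Merging symbols or discarding positions cannot increase it, because these operations compress the operator whose singular values are being summed.

### 1.3 Main Theorem

The agent has two sources of data. An *episode* is a history of length $L$ generated by uniformly random actions. A *restart* at a history $h$ of the agent's choice continues $h$ to length $L$ with uniformly random actions, or reports that $h$ is impossible. A restart need only reveal the actions and the features of interest.

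Throughout, $\alpha\in(0,2)$, $\epsilon,\beta\in(0,1/2)$, and $q\ge2$ bounds the alphabet size, here $|\mathcal A||\mathcal O|$. *Polynomial* means at most
$$C_\alpha\bigl(dq(L+1)\log(2/\beta)/\epsilon\bigr)^{C/(2-\alpha)},$$
with $C$ an absolute constant. We count arithmetic operations and logarithms at unit cost.

**Theorem 1.** *Consider any discrete dynamical system. Suppose $\hat{\mathcal O}$ has an accurate refinement $\hat{\mathcal O}'$ that respects support and whose aggregate system has $\alpha$-dimension at most $d$ at horizon $L$. Given $\alpha$ and $d$, but not $\hat{\mathcal O}'$, an algorithm using episodes and restarts builds a model $M$ in polynomial time. With probability at least $1-\beta$, for every $0\le i<L$,*
$$\mathbb E_h\;|\mathcal A|^{-(L-i)}\sum_T\bigl|p_M(T|h)-p(T|h)\bigr|\le\epsilon, \tag{1}$$
*where $h$ is the first $i$ steps of an episode and $T$ ranges over the set tests of interest of length $L-i$. On the same event, $M$ makes no distinction between observations that $\hat{\mathcal O}'$ does not make. It computes each prediction in polynomial time without access to the system.*

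Taking $\alpha=1$ gives a fixed polynomial in the linear dimension of the aggregate system. No observability, mixing, or conditioning assumption is needed. We prove the theorem in Sections 3 and 4. Section 5 shows that the exponent is optimal up to a constant factor and, under a cryptographic assumption, that the support condition cannot be dropped.

## 2 Relationship to Learning Complete Models

With one action and no aggregation, restarts are the conditional samples of Kakade *et al.* (2023). They extended Angluin's (1987) automaton learner to low-rank distributions satisfying a conditioning assumption. Liu & Moitra (2025) removed that assumption. Theirs is the closest published result, and its polynomial learning guarantee is the special case of Theorem 1 with one action, no aggregation, and finite linear dimension. Without restarts, even that case contains parity with noise (Mossel & Roch 2005).

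One might try to obtain Theorem 1 by running their algorithm on the aggregate system. This would require samples of *refined* observations given an aggregate history. Restarts supply these when the refinement is a homomorphism (Soni & Singh 2007), but an accurate refinement need not be one (Talvitie, Wolfe, & Singh 2008, Theorem 2). Our Theorem 4 shows that the aggregate system can be computationally hard to learn. We must therefore learn the predictions of interest without learning that system.

Golowich, Liu, & Shetty (2025) learn complete models whose log-probabilities have approximately low rank. Their approximation error is multiplied by a polynomial in the rank, so it must decay as a large power. Their matrix differs from ours, and neither result contains the other.

Several ingredients are borrowed. Liu & Moitra used relative entropy to keep errors from compounding along a string. Lemma 2 is the boosting argument behind regularity and multiaccuracy theorems (Trevisan, Tulsiani, & Vadhan 2009; Hébert-Johnson *et al.* 2018). Lemma 5 is a sampling version of the one-step swaps and safe splits of Talvitie, Wolfe, & Singh. Extracting hidden structure from an imperfect black box goes back to Goldreich & Levin (1989).

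## 3 Imitating a Teacher

In this section $P$ is the law of a string $wy$, with $w\in\Sigma^L$, $y\in\Sigma$, and $|\Sigma|=q$. A *teacher* is a black box that, given any $w\in\Sigma^L$, returns a distribution $Q(\cdot|w)$ on $\Sigma$. Its answers may be random, independently across calls, and they need not be correct. Put $\operatorname{loss}(Q)=\mathbb E[-\log Q(y|w)]$.

**Theorem 2.** *Suppose $P$ has $\alpha$-dimension at most $d$. From samples of $P$ and calls to any teacher $Q$, one can compute in polynomial time a strictly positive predictor $\pi$ with $\operatorname{loss}(\pi)\le\operatorname{loss}(Q)+\epsilon$, with probability at least $1-\beta$. The predictor runs in polynomial time without the teacher.*

The idea is as follows. The learner keeps a state vector, which implies a forecast of the future at each cut. If the teacher predicts $y$ better, there is a profitable bet against the last forecast. We move this bet back one cut at a time, nearly preserving its price and its logarithmic payoff. At the first cut the forecast is exact, so no profitable bet exists. Some step must therefore fail, and a failing step supplies a useful new state feature.

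We may assume $\operatorname{loss}(Q)<\infty$. Attach to each sample an independent table $\omega$ holding one answer of the teacher for every $w$. Its entries are generated only when read. At cut $i\in\{0,\dots,L\}$, the prefix $u$ consists of the first $i$ symbols, and the suffix $v$ consists of the rest together with $\omega$. Attaching $\omega$ changes no singular value.

We write $\mathbb E_P$ for expectation under the joint law, and $\mathbb E_u,\mathbb E_v$ for expectations under the marginals. Also, $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

For $\delta\in(0,1/2]$, set
$$B=\frac d{\delta^3},\qquad \eta=\frac\delta B,\qquad R=\Bigl\lceil d\,(9d/\eta^2)^{2/(2-\alpha)}\Bigr\rceil,\qquad N=5R,\qquad \Lambda=2\log\frac{N+1}\delta .$$
Since $\Lambda=O_\alpha(\log(d/\delta))$, we can fix an inverse polynomial $\delta$ with
$$(L+1)(q+3\Lambda+5)\,\delta\le\epsilon/8. \tag{2}$$
Every estimate below uses $J$ fresh samples, where $J$ is chosen last.

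The algorithm runs for $R$ rounds, and we analyze a uniformly random round. Let $\mathbf E$ average over that choice and over the algorithm's randomness. We write $X\lesssim Y$ if
$$\mathbf EX\le\mathbf EY+\operatorname{poly}(N,B,L,q)/\sqrt J,$$
for a polynomial of absolute degree. A nonnegative $X$ is *negligible* if $X\lesssim0$.

### 3.1 Growing the State

For $1\le i\le L$, the state is a map $x_i:\Sigma^i\to[-1,1]^N$, initially zero. At the end of each round we fill at most five unused coordinates of each $x_i$.

A round begins by forming empirical estimates $\hat C_i$ of $C_i=\mathbb E_u[x_ix_i^\top]$ and $\hat\mu_{i,z}$ of $\mu_{i,z}=\mathbb E_P[x_i\mathbf 1[\text{next symbol is }z]]$. Put $\tilde x_i=(I+\hat C_i)^{-1}x_i$, so that $\|\tilde x_i\|\le\sqrt N$. At cut $0$, instead let $x_0=\tilde x_0$ be the first basis vector. Define
$$\ell_i(z|u)=\tilde x_i(u)\cdot\hat\mu_{i,z},\qquad \lambda_i=(\ell_i)_++\delta,\qquad S_i(u)=\sum_z\lambda_i(z|u),\qquad \pi_i=\lambda_i/S_i .$$
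The predictor of this round is $\pi_L$.

For the analysis only, define the *forecast*
$$K_i(u,v)=\tilde x_i(u)\cdot\mathbb E_P[x_i\,|\,v].$$
It may be negative. It approximates $r_i(u,v)=P(uv)/(P(u)P(v))$, and $K_0=r_0=1$. A *probe* is a function $G(u,v)$ with values in $[-1,1]$. Its *discrepancy* is
$$D_i(G)=\mathbb E_PG-\mathbb E_u\mathbb E_v[K_iG].$$
Thus $D_0=0$. To *record* a probe, we draw a fresh suffix $v^0$ and make $G(\cdot,v^0)$ a coordinate of $x_i$.

**Lemma 1.** *Fix $i\ge1$. Suppose each round selects a probe $G$ at cut $i$, in any way, and then records it, possibly along with other probes. Then $|D_i(G)|\lesssim\eta$.*

*Proof.* Replacing $\hat C_i$ by $C_i$ changes $K_i$ by at most $N\|\hat C_i-C_i\|$, whose expectation is at most $N^2/\sqrt J$. We therefore make this replacement.

Work in $L^2$ of the prefix law, and let
$$A=\Bigl(I+\sum_k x_{i,k}\otimes x_{i,k}\Bigr)^{-1}.$$
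The Woodbury identity gives $K_i(\cdot,v)=(I-A)r_i(\cdot,v)$. Take the singular value decomposition $r_i=\sum_j\sigma_jf_j(u)g_j(v)$. Put $G_v=G(\cdot,v)$ and $b_j=\mathbb E_v\langle f_j,AG_v\rangle^2$. Then $\sum_jb_j\le1$, and
$$|D_i(G)|=\Bigl|\sum_j\sigma_j\,\mathbb E_v\bigl[g_j(v)\langle f_j,AG_v\rangle\bigr]\Bigr|\le\sum_j\sigma_j\sqrt{b_j}.$$
Split this sum at $\tau=\sqrt{d/R}$. By Cauchy–Schwarz, it is at most
$$\sqrt{d\tau^{2-\alpha}}+\Bigl(d\sum_{\sigma_j>\tau}b_j\Bigr)^{1/2}.$$

The potential $\Phi=\sum_{\sigma_j>\tau}\langle f_j,Af_j\rangle$ lies in $[0,d\tau^{-\alpha}]$. Recording $g=G_{v^0}$ subtracts $Ag\otimes Ag/(1+\langle g,Ag\rangle)$ from $A$, and the denominator is at most $2$. Recording other probes only decreases $A$ further. So the expected decrease of $\Phi$ in a round is at least $\frac12\sum_{\sigma_j>\tau}b_j$. Averaging over rounds gives
$$\mathbf E\sum_{\sigma_j>\tau}b_j\le 2d\tau^{-\alpha}/R=2\tau^{2-\alpha}.$$
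Hence $|D_i(G)|\lesssim3\sqrt{d\tau^{2-\alpha}}\le\eta$. □

### 3.2 Backward Pass

Each round constructs *bets* $W_i(u,v)\in[0,B]$ for $i=L,\dots,0$. The first is
$$W_L(w,(y,\omega))=\omega(y|w)/\lambda_L(y|w).$$

Suppose $W_{i+1}$ has been built. For this step, $u\in\Sigma^i$, $z\in\Sigma$, and $v$ is a suffix at cut $i+1$. Stack the two neighboring states as
$$X(uz)=\bigl(x_{i+1}(uz),\ (x_i(u)\mathbf 1[z=\zeta])_{\zeta\in\Sigma}\bigr).$$
Let $m(v)=\mathbb E_P[X|v]$, with corresponding blocks $m_*$ and $m_\zeta$. Put
$$U=\tilde x_{i+1}(uz)\cdot m_*(v),\qquad V=\tilde x_i(u)\cdot m_z(v).$$
Then $U=K_{i+1}(uz,v)$ and $V=K_i(u,zv)P(z|v)$. In particular, for any bounded $G(u,z,v)$,
$$\mathbb E_{zv}[K_iG]=\sum_z\mathbb E_v[VG]. \tag{3}$$

We cannot compute $m$, so we fit a substitute $\hat m(v)$ with entries in $[-1,1]$. Any such function defines $\hat U,\hat V\in[-N,N]$ by the same formulas. Let $\nu(uz)=\mathbb E_v\hat U_-$. Let $\hat\nu(uz)$ be the empirical version, using $J$ fresh suffixes whose values of $\hat m$ are stored. Define
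$$\Gamma=\log\frac{\lambda_i(z|u)\,(\hat U_++\delta)}{\hat V_++\delta},\qquad
\tilde W_i(u,zv)=\frac{e^{\Gamma}\,W_{i+1}(uz,v)}{S_i(u)\,(1+B\hat\nu(uz))},\qquad W_i=\min(\tilde W_i,B). \tag{4}$$
The three factors inside the logarithm lie in $[\delta,N+1]$, so $|\Gamma|\le\Lambda$.

The substitute has to work for six functions, some of which depend on it:
$$W_{i+1}/B,\quad W_i/B,\quad \Gamma/\Lambda,\quad \mathbf 1[\hat U<0],\quad \mathbf 1[\hat V<0],\quad 1. \tag{5}$$
It also has to work on prefixes partly generated by the learner. Let $\rho_i$ be the sum, over $s=0,\dots,i$, of the following law on $\Sigma^i$: draw $s$ symbols from $P$, then continue using $\pi_s,\dots,\pi_{i-1}$. This measure has mass $i+1$ and satisfies
$$P(u)\le\rho_i(u),\qquad \rho_i(u)\,\pi_i(z|u)\le\rho_{i+1}(uz). \tag{6}$$

**Lemma 2.** *One can construct $\hat m$ so that, for each $G$ in (5), the quantity*
$$\sum_{u,z}\rho_i(u)\,\bigl\|\mathbb E_v[(m-\hat m)(v)\,G(u,z,v)]\bigr\|$$
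*is negligible. The quantity $\sum_{u,z}\rho_i(u)|\nu(uz)-\hat\nu(uz)|$ is also negligible.*

*Proof.* Start with $\hat m=0$ and repeat the following $J$ times. Form $\hat\nu$ and the functions (5) for the current $\hat m$. Choose $G$ and $z$ uniformly, and draw $u$ from $\rho_i/(i+1)$. The vector
$$c=\mathbb E_v[(m-\hat m)G(u,z,v)]=\mathbb E_{u'z'v\sim P}\bigl[(X(u'z')-\hat m(v))\,G(u,z,v)\bigr]$$
has an empirical estimate $\hat c$ with mean squared error at most $4(q+1)N/J$. Replace $\hat m(v)$ by $\hat m(v)+\hat c\,G(u,z,v)$, clipping each entry to $[-1,1]$.

This update decreases $\mathbb E_v\|m-\hat m\|^2$ by at least
$$2c\cdot\hat c-\|\hat c\|^2=\|c\|^2-\|\hat c-c\|^2.$$
The initial value is at most $2N$. At a uniformly random iteration, therefore, $\mathbf E\|c\|^2\le10qN/J$.

Return the $\hat m$ and $\hat\nu$ with which that iteration began. The first quantity in the lemma then has expectation at most $6Lq\sqrt{10qN/J}$. For the second, $\mathbf E|\nu-\hat\nu|\le N/\sqrt J$ at each $uz$, even conditionally on $\rho_i$ and $\hat m$. □

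After the backward pass, we record the following probes:

- at cut $i+1$, for each $i<L$: $\Gamma/\Lambda$, $\mathbf 1[\hat U<0]$, and $1$;
- at cut $i$, for $1\le i<L$: $\mathbf 1[\hat V<0]$;
- at cut $i$, for $1\le i\le L$: $\mathbf 1[\ell_i(z|u)>0]$, where $z$ begins the suffix.

This completes the description of a round.

**Running time.** A recorded probe depends on its suffix only through a stored symbol and a stored value of $\hat m$. Each coordinate of $x_{i+1}(uz)$ is thus an explicit function of $x_i(u)$, $z$, and older coordinates of $x_{i+1}(uz)$. The states along any string can be computed in one forward pass, without the teacher.

Next fix a suffix $v$ at cut $i+1$. Suppose we have computed the substitutes from later steps on the shorter suffixes of $v$, all with the same table $\omega$. By (4), evaluating $W_{i+1}(u',v)$ at any prefix $u'$ then takes one table entry, one forward pass, and polynomially many further operations. Replaying Lemma 2 computes $\hat m(v)$ with at most $J$ such evaluations, all on this same $v$. Working backward, all the substitutes along a suffix cost at most $LJ$ evaluations. A round therefore takes time $\operatorname{poly}(N,L,q,J)$.

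### 3.3 Bounding Prices

The *price* of a bet is $Z_i(u)=\mathbb E_v[(K_i+\delta)W_i]$, with $v$ a suffix at cut $i$. We show that prices stay essentially below one.

**Lemma 3.** *For every $i$, the excess $e_i=\sum_u\rho_i(u)(Z_i(u)-1)_+$ is negligible. For $i<L$, also $\delta\,\mathbb E_u\mathbb E_{zv}\tilde W_i\lesssim1$.*

*Proof.* At the last cut,
$$Z_L(w)\le\sum_y\bigl(\tilde x_L(w)\cdot\mu_{L,y}+\delta\bigr)\,\mathbb E_\omega W_L\le1+B\sqrt N\sum_y\|\mu_{L,y}-\hat\mu_{L,y}\|.$$
So $e_L$ is negligible. For $i<L$, let $Y(u)=\sum_z\mathbb E_v[(\hat V_++\delta)\tilde W_i]$. By (4),
$$Y(u)=\sum_z\pi_i(z|u)\,\frac{\mathbb E_v[(\hat U_++\delta)W_{i+1}]}{1+B\hat\nu(uz)}.$$
Since $\hat U_+=\hat U+\hat U_-$ and $W_{i+1}\le B$, the numerator is at most
$$Z_{i+1}(uz)+B\nu(uz)+\bigl|\mathbb E_v[(\hat U-U)W_{i+1}]\bigr|.$$
It follows that
$$(Y(u)-1)_+\le\sum_z\pi_i(z|u)\Bigl((Z_{i+1}(uz)-1)_++B|\nu-\hat\nu|+\bigl|\mathbb E_v[(\hat U-U)W_{i+1}]\bigr|\Bigr).$$
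By (6) and Lemma 2, $\sum_u\rho_i(u)(Y(u)-1)_+\lesssim e_{i+1}$.

Using (3) and $0\le W_i\le\tilde W_i$,
$$Z_i(u)\le\sum_z\mathbb E_v[(V+\delta)W_i]\le Y(u)+\sum_z\bigl|\mathbb E_v[(V-\hat V)W_i]\bigr|.$$
Lemma 2 now gives $e_i\lesssim e_{i+1}$. The error terms add over at most $L$ steps, so every $e_i$ is negligible.

Finally, $\delta\,\mathbb E_{zv}\tilde W_i\le Y(u)$ and $P(u)\le\rho_i(u)$ give the second claim. □

### 3.4 Bounding Payoffs

We next show that moving a bet back one cut loses little of its logarithmic payoff.

**Lemma 4.** *For every $i$, $\mathbb E_P\log S_i\lesssim(q+1)\delta$. For $i<L$,*
$$\mathbb E_P\log W_{i+1}\lesssim\mathbb E_P\log W_i+(q+3\Lambda+5)\delta .$$

*Proof.* For $G=\mathbf 1[\ell_i(z|u)>0]$, the forecast expectation of $G$ equals
$$\mathbb E_u\sum_z\tilde x_i(u)\cdot\mu_{i,z}\,\mathbf 1[\ell_i(z|u)>0].$$
This is at most $1+|D_i(G)|$, and it differs negligibly from $\mathbb E_u\sum_z(\ell_i)_+$. By Lemma 1, $\mathbb E_uS_i\lesssim1+\eta+q\delta$. The first claim follows from $\log s\le s-1$.

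Now let $i<L$. For each of the three probes recorded at cut $i+1$ by this step, Lemma 2 lets us replace $\hat U$ by $U=K_{i+1}$. Lemma 1 then gives
$$\bigl|\mathbb E_PG-\mathbb E_{uz}\mathbb E_v[\hat UG]\bigr|\lesssim\eta. \tag{7}$$
In the same way, (3) gives $\bigl|\mathbb E_PG-\mathbb E_u\sum_z\mathbb E_v[\hat VG]\bigr|\lesssim\eta$ for $G=\mathbf 1[\hat V<0]$. Indicators have nonnegative expectation under $P$, and the constant probe has expectation one. Hence
$$\mathbb E_{uz}\mathbb E_v\hat U_-\lesssim\eta,\qquad \mathbb E_u\sum_z\mathbb E_v\hat V_-\lesssim\eta,\qquad \mathbb E_{uz}\mathbb E_v\hat U\gtrsim1-\eta. \tag{8}$$

We bound the contributions to (4) in turn, beginning with $\Gamma$. Write $\hat U=(\hat U_++\delta)-(\hat U_-+\delta)$, and use $\Gamma\ge1-e^{-\Gamma}$ on the first part. This gives
$$\hat U\,\Gamma\ge\hat U-\frac{\hat V_++\delta}{\lambda_i}-\Lambda(\hat U_-+\delta).$$
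Also,
$$\mathbb E_v(\hat V_++\delta)\le\lambda_i+\mathbb E_v\hat V_-+|\mathbb E_v\hat V-\ell_i|.$$
The last term is negligible on average, by Lemma 2 with $G=1$ and the identity $\mathbb E_vV=\tilde x_i\cdot\mu_{i,z}$. Combine these bounds with (7), (8), $\lambda_i\ge\delta$, and $\eta\le\delta^2$:
$$\mathbb E_P\Gamma\gtrsim(1-\eta)-(1+\eta/\delta)-\Lambda(\eta+\delta)-\Lambda\eta\ge-(3\Lambda+2)\delta .$$

Next, by (8) and Lemma 2,
$$\mathbb E_P\log(1+B\hat\nu)\le B\,\mathbb E_P\hat\nu\lesssim B\eta=\delta .$$

It remains to bound the cost of the cap at $B$. We have $(\log s)_+\le\sqrt s$ and $\mathbb E_u\mathbb E_{zv}r_i^2=\sum_j\sigma_j^2\le d$. Cauchy–Schwarz and Lemma 3 give
$$\mathbb E_P\log\frac{\tilde W_i}{W_i}\le\mathbb E_u\mathbb E_{zv}\Bigl[r_i\sqrt{\tilde W_i/B}\Bigr]\le\delta\sqrt{\delta\,\mathbb E_u\mathbb E_{zv}\tilde W_i}\lesssim\delta .$$
Adding these three costs to that of $S_i$ proves the lemma. □

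*Proof of Theorem 2.* By the definition of $W_L$,
$$\mathbb E_P\log W_L=\operatorname{loss}(\pi_L)-\operatorname{loss}(Q)-\mathbb E_P\log S_L .$$
Since $K_0=1$,
$$\mathbb E_P\log W_0\le\mathbb E_PW_0-1\le Z_0-1\le e_0 .$$
Lemmas 3 and 4, with (2), give $\operatorname{loss}(\pi_L)\lesssim\operatorname{loss}(Q)+\epsilon/8$. A polynomial choice of $J$ therefore ensures $\mathbf E\operatorname{loss}(\pi_L)\le\operatorname{loss}(Q)+\epsilon/4$.

If $\operatorname{loss}(Q)\ge\log q$, the uniform predictor suffices. Otherwise, Markov's inequality shows that a run achieves loss at most $\operatorname{loss}(Q)+\epsilon/2$ with probability at least $\epsilon/(4\log q+4)$. Repeat polynomially many times, add the uniform predictor to the candidates, and select the best on fresh samples. Every candidate's loss on a sample is at most $\log(q(N+1)/\delta)$, so polynomially many samples estimate all the losses to within $\epsilon/4$. □

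## 4 Building the Incomplete Model

Two steps remain. The primitive strings may have enormous dimension, so we must aggregate them without knowing $\hat{\mathcal O}'$. We must also construct teachers for long tests, whose probabilities may be too small to estimate directly.

### 4.1 Safe Splitting

Here each position may have its own alphabet of size at most $q$. Theorem 2 covers this case: extend the teacher arbitrarily to unused symbols, and renormalize the predictor on the valid labels.

**Lemma 5.** *Let $\phi$ be an unknown map applied symbol by symbol to $w$. Suppose $\phi(w)y$ has $\alpha$-dimension at most $d$, and for every $w$ the law of the teacher's answer depends only on $\phi(w)$. Then the conclusion of Theorem 2 holds, and on the success event the predictor depends only on $\phi(w)$.*

*Proof.* Let $\bar Q(w)$ be the teacher's mean answer. By convexity, $\operatorname{loss}(\bar Q)\le\operatorname{loss}(Q)$. Set $\tau=\epsilon/8$, $\gamma=\epsilon^2/(128q)$, and $\xi=\gamma/(2Lq)$. (If $L=0$, there is nothing to aggregate.) By repeating calls, we can make all the estimates of $\bar Q$ used for splitting correct to within $\xi$ in every coordinate, except with probability $\beta/3$.

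Maintain a partition of each position's alphabet, initially trivial, with one representative per block. Let $w^*$ be $w$ with every symbol replaced by its representative. Draw samples $w$ and compare the estimates at $w$ and $w^*$.

Suppose they differ by more than $\gamma$ in some coordinate. Change $w$ into $w^*$ one position at a time. At some step the estimate of that coordinate changes by more than $\gamma/L$. Keep the other positions as they are at that step, and estimate the coordinate for the remaining symbols of the affected block. The sorted values have a gap larger than $\gamma/(Lq)=2\xi$. Split the block at this gap.

Symbols with the same image under $\phi$ have equal true values, so they are never separated. There are at most $Lq$ splits.

Stop after $O(\gamma^{-1}\log(Lq/\beta))$ consecutive samples cause no split. Except with a further probability $\beta/3$,
$$\Pr_w\bigl[\|\bar Q(w)-\bar Q(w^*)\|_\infty>2\gamma\bigr]\le\gamma .$$

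Define a teacher on strings of blocks as follows. It estimates $\bar Q(w^*)$ with expected error at most $\gamma$ in the maximum norm, then mixes the estimate with weight $\tau$ of the uniform distribution. The estimate has expected distance at most $4\gamma$ from $\bar Q(w)$. Since the logarithm is $(q/\tau)$-Lipschitz above $\tau/q$, this teacher's loss is at most
$$\operatorname{loss}(Q)+2\tau+4q\gamma/\tau=\operatorname{loss}(Q)+\epsilon/2 .$$
The blocks are functions of the symbols of $\phi(w)$, so the labeled block string has $\alpha$-dimension at most $d$. Apply Theorem 2 to it with parameters $\epsilon/2$ and $\beta/3$. □

### 4.2 Predicting All Tests of Interest

*Proof of Theorem 1.* Let $\Sigma=\mathcal A\times\mathcal O$. Let $\phi$ and $\psi$ keep the action and replace the observation by its cell in $\hat{\mathcal O}'$ and $\hat{\mathcal O}$, respectively. For an episode $z_1\cdots z_L$, put $y_j=\psi(z_j)$.

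For a possible history $h$ of length $i$, let $P_h$ be the conditional law of $y_{i+1}\cdots y_L$. A restart samples from $P_h$. Because $\hat{\mathcal O}'$ is accurate and respects support, the law of the response to a restart depends only on $\phi(h)$, for every sequence $h$.

We build positive models $M_i(\cdot|h)$ of $P_h$ for $i=L,\dots,0$. Each depends only on $\phi(h)$ and is given by computable next-symbol probabilities. Put
$$\kappa_i=\mathbb E_h\,\mathrm{KL}\bigl(P_h\,\|\,M_i(\cdot|h)\bigr),\qquad \gamma=\frac{\epsilon^2}{2L(L+3)}.$$
The model $M_L$ is trivial, and $\kappa_L=0$.

Given $M_{i+1}$ and a distribution $\theta$ on $\Sigma$, define
$$Q_\theta(y_{i+1}\cdots y_L|h)=\sum_{z:\,\psi(z)=y_{i+1}}\theta_z\,M_{i+1}(y_{i+2}\cdots y_L|hz).$$
If $\theta$ is the true law of the next primitive symbol at $h$, joint convexity of relative entropy gives $\mathbb E_h\mathrm{KL}(P_h\|Q_\theta)\le\kappa_{i+1}$. Mixing $\theta$ with weight $\gamma$ of the uniform distribution costs at most $2\gamma$ and ensures $\theta_z\ge\gamma/q$ for all $z$.

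On this restricted simplex, $-\log Q_\theta$ is convex in $\theta$, with gradient entries at most $q/\gamma$ in absolute value. Averaged projected stochastic gradient descent has expected error $O(g/\sqrt k)$ after $k$ steps, for gradients of norm at most $g$ on a set of bounded diameter (Nemirovski *et al.* 2009). Thus $O(q^3/\gamma^4)$ restarts at $h$ produce a random $\theta(h)$ satisfying
$$\mathbb E\,\mathrm{KL}(P_h\|Q_{\theta(h)})\le\kappa_{i+1}+3\gamma .$$
At impossible histories, let $\theta(h)$ be uniform. The procedure uses only restarts and $M_{i+1}$, so the law of $\theta(h)$ depends only on $\phi(h)$. This is true even though the law of the next primitive symbol may depend on all of $h$.

For each $j>i$, we now have a teacher for $y_j$. Given $h\,y_{i+1}\cdots y_{j-1}$, it draws $\theta(h)$ and returns the corresponding conditional of $Q_{\theta(h)}$. After applying $\phi$ to $h$, the labeled string is obtained from the aggregate episode by merging symbols and discarding positions. Lemma 5 therefore applies. Use it with accuracy $\gamma$ and failure probability $\beta/L^2$, and let $M_i$ be the product of the resulting predictors.

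The teachers' losses sum to the expected loss of $Q_{\theta(h)}$ on the whole continuation. Hence $\kappa_i\le\kappa_{i+1}+(L+3)\gamma$, and every $\kappa_i$ is at most $\epsilon^2/2$.

Finally, define $p_M$ by conditioning each next-symbol distribution of $M_i$ on its action. Replacing the modeled action probabilities by the true uniform ones only decreases relative entropy. Pinsker's inequality and Jensen's inequality give (1). □

## 5 Lower Bounds

We first show that the exponent in Theorem 1 has the right order, and that nothing like the theorem holds at $\alpha=2$.

**Theorem 3.** *For every $k\ge1$ and $\alpha\in(0,2]$, there is a family of systems with one action and four observations that satisfies the hypotheses of Theorem 1 with $L=k+1$ and $d=3\cdot2^{k(2-\alpha)/2}$. Achieving (1) on this family with $\epsilon=\beta=1/20$ requires at least $2^{k-1}$ episodes and restarts. For $\alpha<2$, this number is $\frac12(d/3)^{2/(2-\alpha)}$.*

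*Proof.* The system emits $k$ fair bits and then an outcome $+$ or $-$. The probability of $+$ is $1/4$ or $3/4$, according to a uniformly random table indexed by the bits. The partition of interest merges the two bits. Use the singleton refinement.

At every cut, $r_i\le3$, so $\sum_j\sigma_j^2=\mathbb E_Pr_i\le3$. The rank is at most $2^k$, and Hölder's inequality gives $\sum_j\sigma_j^\alpha\le d$.

Each episode or restart consults at most one table entry. With fewer than $2^{k-1}$ of them, at least half the entries are unseen. Each unseen entry contributes expected error at least $1/2$, so the left side of (1) at $i=k$ has expectation at least $1/4$. The claimed guarantee would bound that expectation by $\epsilon+2\beta<1/4$. □

The next result explains both the support condition and the need for an incomplete model.

**Theorem 4.** *Consider accurate refinements whose aggregate systems have linear dimension at most $d$, and let restarts reveal entire primitive continuations.*

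*(a) If Theorem 1 held without the support condition, deterministic finite automata could be learned in polynomial time from uniformly random labeled examples.*

*(b) Suppose the refinement respects support and is given. If the next-observation probabilities of its aggregate system could be learned to small average error in polynomial time, then so could parities with noise rate $1/4$.*

*Proof.* (a) Let $F$ be computed by an $m$-state automaton on $\{0,1\}^k$, and let $g$ be a uniformly random permutation of $\{0,1\}^k$. The system first emits a uniform $k$-bit seed $s$, written in two special symbols. It then emits the ordinary bits $g(s)$, a fresh fair bit $b$, and an outcome encoding $b\oplus F(g(s))$. Afterward it emits zeros. Only the outcome is of interest.

Consider the refinement that merges just the two seed symbols. Before $b$ appears, the outcome is a fair coin given any possible history. Afterward, the aggregate history determines it. So the refinement is accurate. Since $g(s)$ is uniform, its aggregate system has linear dimension $O(km)$.

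To simulate episodes and restarts, assign a fresh labeled example to each new seed. A history that departs from its seed's example is impossible. Over $t$ seeds, this differs from a random permutation only through collisions, which have probability at most $t^2/2^k$. To classify a new uniform example, give the learned model a fresh seed, the example, and $b=0$.

(b) Take $F=0$ and write $g(s)=(x,e_1,e_2)$, where $x$ has $k-2$ bits. In place of $g(s)$, emit $x$ followed by $(c\cdot x)\oplus e_1e_2$, for an unknown binary vector $c$. Flip each of these emitted bits independently with probability $2^{-k}$.

The same refinement is accurate, now respects support, and has an aggregate system of linear dimension $O(k)$. The simulation in (a) needs only examples of the parity $c\cdot x$ with noise rate $1/4$. Accurate next-observation probabilities for the aggregate system reveal $c\cdot x$ for most $x$. □

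Daniely & Vardi (2021) showed that the learner in (a) does not exist, assuming local pseudorandom generators with polynomial stretch.

## 6 Conclusions

For an agent with restarts, the cost of learning its predictions of interest can be bounded by the complexity of any accurate, support-respecting refinement. The agent need not know that refinement or be able to model its aggregate system. Nor does that system need finite linear dimension: summable $\alpha$-th powers of its canonical correlations suffice for every $\alpha<2$, and fail to suffice at $\alpha=2$.

The guarantee is for a finite horizon and for average error under random actions. The learned model is a nonlinear recurrent predictor rather than a minimal PSR, the polynomial is large, and the algorithm does not verify its hypotheses. We leave open whether similar guarantees hold under arbitrary policies, or for aggregations that depend on the history.

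## References

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2):87–106.

Daniely, A., and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. In *Conference on Learning Theory (COLT)*.

Goldreich, O., and Levin, L. A. 1989. A hard-core predicate for all one-way functions. In *Symposium on Theory of Computing (STOC)*.

Golowich, N.; Liu, A.; and Shetty, A. 2025. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

Hébert-Johnson, Ú.; Kim, M. P.; Reingold, O.; and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning (ICML)*.

Kakade, S. M.; Krishnamurthy, A.; Mahajan, G.; and Zhang, C. 2023. Learning hidden Markov models using conditional samples. In *Conference on Learning Theory (COLT)*. arXiv:2302.14753.

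Liu, A., and Moitra, A. 2025. Model stealing for any low-rank language model. In *Symposium on Theory of Computing (STOC)*. arXiv:2411.07536.

Mossel, E., and Roch, S. 2005. Learning nonsingular phylogenies and hidden Markov models. In *Symposium on Theory of Computing (STOC)*.

Nemirovski, A.; Juditsky, A.; Lan, G.; and Shapiro, A. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19(4):1574–1609.

Singh, S.; James, M. R.; and Rudary, M. R. 2004. Predictive state representations: A new theory for modeling dynamical systems. In *Uncertainty in Artificial Intelligence (UAI)*.

Soni, V., and Singh, S. 2007. Abstraction in predictive state representations. In *AAAI Conference on Artificial Intelligence*.

Talvitie, E.; Wolfe, B.; and Singh, S. 2008. Building incomplete but accurate models. In *International Symposium on Artificial Intelligence and Mathematics (ISAIM)*.

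Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Conference on Computational Complexity (CCC)*.
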